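# The worst-case accuracy of proportional scaling and of projection with clipping for the quadratic transportation problem with additional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotin, Gusakov and Gusakov proposed proportional scaling as a heuristic for finding the nearest non-negative matrix with given row sums, column sums and zeros. They improved it by a preliminary round of orthogonal projection and clipping. We determine by what factor these methods can exceed the optimal Euclidean distance on $n\times n$ problems. For scaling the factor is $(\gamma+o(1))n^{3/2}$ with an explicit $\gamma=0.681\ldots$, even inside the convergence region found by those authors. After $k$ preliminary rounds it has order $1+n^{3/2}/\sqrt{k+1}$, over the problems on which the subsequent scaling converges. If the rounds are continued to their limit, the factor is less than 2, and we construct problems with prescribed zeros on which it tends to 2. On these problems the limit is almost as far from the solution as the original matrix.

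## 1. Introduction

A heuristic that returns an admissible point raises two questions: how long it takes, and how good the point is. For proportional scaling of matrices the first question has a large literature. This article deals with the second.

In [1], a table of sales forecasts $A=(a_{ij})\ge0$ has to be reconciled with positive totals $p_i$ for clients and $q_j$ for products. Zero forecasts must remain zero. Let $\mathcal M$ be the affine space of real matrices with row sums $p$ and column sums $q$. Let $\mathcal K$ be the cone of non-negative matrices that vanish wherever $A$ does. The problem is

$$J(X)\equiv\|X-A\|\to\min,\qquad X\in\mathcal M\cap\mathcal K,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm of the entries. Matrices in $\mathcal M\cap\mathcal K$ are *admissible*, and $X^*$ denotes the solution. Throughout, $A$ is $n\times n$ with $n\ge2$, admissible matrices exist, and $A$ is not one of them.

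For a matrix $Z$ with row sums $\xi_i$, column sums $\eta_j$ and total $\sigma$, put

$$(\Pi Z)_{ij}=\frac{\xi_i}{n}+\frac{\eta_j}{n}-\frac{\sigma}{n^2}.\tag{2}$$

The operator $\Pi$ is an orthogonal projection. If $\hat Y$ denotes the point of $\mathcal M$ nearest to $Y$, then $\hat Y-Y=\Pi(X-Y)$ for every $X\in\mathcal M$.

Two methods are considered in [1]. *Scaling*, also called the RAS or Sinkhorn algorithm, starts from $X^{(0)}=A$ and alternately multiplies the rows and the columns so as to give them the required sums. The *combined approach* first performs one *round*

$$Y^{(t+1)}=\text{the point of }\mathcal K\text{ nearest to }\hat Y^{(t)},\qquad Y^{(0)}=A,\tag{3}$$

and then scales the result. Projection onto $\mathcal K$ is just clipping: negative and forbidden entries are replaced by zeros.

In the experiments of [1], the estimated relative error of scaling averaged roughly 25–60%, showed no systematic growth with the dimension, and was about halved by the preliminary round. It is natural to ask whether such accuracy can be guaranteed, and whether further rounds remove the error. Both answers are negative. Section 2 treats scaling, Section 3 treats any number of rounds, and Section 4 gives the main example.

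The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2. The scaling algorithm and its accuracy analysis

We use two classical facts ([2]; see also [3, Theorems 2 and 3]). Scaling converges to an admissible matrix $X^{(\infty)}$ whenever one exists. If some matrix $(u_ia_{ij}/v_j)$ with positive $u,v$ is admissible, it is the limit.

Regard rows and columns as $2n$ vertices, and a matrix $Z$ as a flow. A positive entry $z_{ij}$ goes from row $i$ to column $j$, and a negative entry goes the other way. The net outflow $r_v$ is the row sum at a row and minus the column sum at a column. Put $e_v=1$ at rows and $e_v=-1$ at columns. Then (2) gives

$$n\|\Pi Z\|^2=\sum_v r_v^2-\frac{\sigma^2}{n}=\min_{\zeta\in\mathbb R}\Big\{\sum_v(r_v-\zeta e_v)^2+2n\zeta^2\Big\}.\tag{4}$$

Call $Z$ *acyclic* if its flow has no directed cycle. Acyclic matrices form a closed cone. A non-zero acyclic matrix has $r\ne0$, and hence $\Pi Z\neq0$. We may therefore define

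$$\rho_n=\max\{\|Z\|/\|\Pi Z\|:\ Z\ne0\text{ acyclic}\}.$$

The convergence criterion of [1] involves two quantities. The first is $V(X)$, the sum of the absolute errors of all row and column sums. The second can be written as

$$\epsilon_p(A)=\min_{j\ne l}\sum_i\min\Big\{\frac{a_{ij}}{\sum_k a_{kj}},\frac{a_{il}}{\sum_k a_{kl}}\Big\}.$$

The criterion holds when $V(A)/(\epsilon_p(A)\min_ip_i)$ is sufficiently small.

**Theorem 1.** *The supremum of $J(X^{(\infty)})/J(X^*)$ over all $n\times n$ problems equals $\rho_n$. It is approached by positive matrices with $V(A)/(\epsilon_p(A)\min_ip_i)$ arbitrarily small. Moreover, $\rho_n=(\gamma+o(1))n^{3/2}$, where*

$$\gamma=\max_{0<\theta\le\pi/2}\frac{2(1-b(\theta)^2)}{2\theta+\sin2\theta}=0.681\ldots,\qquad b(\theta)=\frac{\cos^2\theta}{2\sin\theta}.\tag{5}$$

**Proof.** Lemma 1 below gives $J(X^{(\infty)})\le\rho_nJ(\hat A)\le\rho_nJ(X^*)$.

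Conversely, let $Z$ attain $\rho_n$. Since $Z$ is acyclic, there are pairwise distinct potentials $\alpha_i$ of the rows and $\beta_j$ of the columns that decrease along its flow. Put

$$a_{ij}=\frac{z_{ij}}{\alpha_i-\beta_j}+\kappa,\qquad\kappa>0.\tag{6}$$

Apply Lemma 2 and let $\kappa\to0$. The ratios obtained tend to $\rho_n$. The asymptotic formula is proved in the Appendix. $\Box$

**Lemma 1.** *Let $Y\in\mathcal K$. Let $X$ be either an admissible limit of scaling started from $Y$, or the admissible matrix nearest to $Y$. Then $X-Y$ is acyclic, and $\|X-Y\|\le\rho_n\|\hat Y-Y\|$.*

**Proof.** Every scaling iterate has the form $(u_iy_{ij}/v_j)$. The non-zero entries of its difference from $Y$ have the signs of $u_i-v_j$. This difference is therefore acyclic, and so is its limit.

In the second case, suppose that $X-Y$ has a directed cycle. Reducing the flow slightly along it preserves the line sums and moves each affected entry towards $y_{ij}$. This gives a nearer admissible matrix, a contradiction.

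The inequality follows from $\Pi(X-Y)=\hat Y-Y$. $\Box$

**Lemma 2.** *Let $A$ be positive, and let $Z=(a_{ij}(\alpha_i-\beta_j))\ne0$. Take for $p,q$ the line sums of $X_\tau=(a_{ij}e^{\tau(\alpha_i-\beta_j)})$. As $\tau\to0$, we have $V(A)\to0$ and $J(X^{(\infty)})/J(X^*)\to\|Z\|/\|\Pi Z\|$.*

**Proof.** The limit of scaling is $X_\tau=A+\tau Z+O(\tau^2)$. The matrix $\hat A=A+\tau\Pi Z+O(\tau^2)$ is positive for small $\tau$, so it equals $X^*$. $\Box$

**Remark 1.** Since $X^*=\hat A$ in these examples, the a posteriori estimate $\delta J$ of [1] is exact for them. In all problems it satisfies $\delta J(X^{(\infty)})\le\rho_n-1$.

In the convergence region, a fixed lower bound on $\epsilon_p(A)$ makes the speed of scaling independent of the dimension. It does not do the same for the accuracy.

**Theorem 2.** *Let $0<\varepsilon\le1/8$. Over the problems with $\epsilon_p(A)\ge\varepsilon$ and $V(A)\le\frac18\varepsilon\min_ip_i$,*

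$$\sup\frac{J(X^{(\infty)})}{J(X^*)}\asymp n\min\{\varepsilon^{-1/2},n^{1/2}\}.$$

**Proof.** Write $V_t=V(X^{(2t)})$ and $p_0=\min_ip_i$, and let $\|\cdot\|_1$ be the sum of the absolute values of the entries. For $V_0<p_0$, the proofs of Theorems 1 and 2 of [1] give

$$V_{t+1}\le\Big(1-\epsilon_p(A)\prod_{s=0}^t\frac{p_0-V_s}{p_0+V_s}\Big)V_t,\qquad\|X^{(2t+2)}-X^{(2t)}\|_1\le2V_t.$$

If $V_s\le(1-\varepsilon/2)^sV_0$ for $s\le t$, the product is at least $1-4V_0/(\varepsilon p_0)\ge1/2$. By induction this estimate holds for all $s$. Hence $Z=X^{(\infty)}-A$ satisfies $\|Z\|_1\le4V_0/\varepsilon$.

The flow $Z$ is acyclic with total supply $V_0/2$, so $|z_{ij}|\le V_0/2$. Also $V_0\le2\|X^*-A\|_1\le2nJ(X^*)$. Therefore

$$\|Z\|^2\le2V_0^2/\varepsilon\le8n^2J(X^*)^2/\varepsilon.$$

Together with Theorem 1, this proves the upper bound.

For the lower bound, put $\ell=\lfloor\min\{n/2,1/(8\varepsilon)\}\rfloor$. Define a flow $Z$ and decreasing potentials along it as follows.

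- Each row $i>\ell$ has potential $1/2$ and sends $1/(n-\ell)$ to column 1.
- Each column $j\le\ell$ has potential $4^{-j}$ and sends $1/\ell$ to row $\ell$.
- Each row $j<\ell$ has potential $4^{-j}/2$ and passes $1-j/\ell$ from column $j$ to column $j+1$.
- Row $\ell$ has potential 0 and sends $1/(n-\ell)$ to each column $j>\ell$. These columns have potential $-1$.

Then $\|Z\|^2\ge c\ell$. Only the last $n-\ell$ rows and columns have non-zero net outflow, so (4) gives $\|\Pi Z\|^2\le4/n^2$.

Form the matrix (6), at first with $\kappa=0$. In a column $j\le\ell$, the entry in row $\ell$ is $4^j/\ell$, and the other entries sum to at most $3\cdot4^j$. The remaining columns are supported in row $\ell$. Thus $\epsilon_p(A)\ge1/(4\ell)\ge2\varepsilon$. For small $\kappa>0$, Lemma 2 gives problems that satisfy both hypotheses and have ratio at least $cn\sqrt\ell$. $\Box$

## 3. Estimation of the error of the combined approach

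Perform $k\ge0$ rounds (3) and then scale $Y^{(k)}$. Let $\rho_{n,k}$ be the supremum of $J(X)/J(X^*)$ over the problems on which this scaling converges to an admissible matrix $X$. We make this restriction because clipping can create new zeros. Put $d_t=\|\hat Y^{(t)}-Y^{(t)}\|$.

**Theorem 3.** *Uniformly in $n\ge2$ and $k\ge0$,*

$$\rho_{n,k}\asymp1+\frac{n^{3/2}}{\sqrt{k+1}}.$$

**Proof.** By Lemma 1 and Lemma 3 below,

$$J(X)\le J(Y^{(k)})+\rho_nd_k\le\Big(2+\frac{\rho_n}{\sqrt{k+1}}\Big)J(X^*).$$

For the lower bound, put $m=\lfloor n/(5(k+1)^{1/3})\rfloor$. Since $\rho_{n,k}\ge1$, we may assume $m\ge1$. Index rows and columns cyclically, and let *band $m$* be the set of cells at cyclic distance at most $m$ from the diagonal.

Put $\xi_i=\cos(2\pi i/n)$. Let $B_m$ have entries $\xi_i-\xi_j$ on band $m$ and zeros elsewhere. Its row sums are $n\mu_m\xi_i$ and its column sums are $-n\mu_m\xi_j$, where

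$$\mu_m=\frac1n\sum_{|l|\le m}\Big(1-\cos\frac{2\pi l}n\Big),\qquad5(m/n)^3\le\mu_m\le40(m/n)^3.$$

It follows that $(\Pi B_m)_{ij}=\mu_m(\xi_i-\xi_j)$ and $\|B_m\|^2=n^2\mu_m$.

Let $W$ equal 1 on band 1, a small $\kappa>0$ on the rest of band $m$, and 0 elsewhere. Prescribe the line sums of $W$, and put $A=W+\tau B_m$. For small $\tau>0$, no entry of the band is clipped. Hence

$$Y^{(k)}=W+\tau(1-\mu_m)^kB_m,$$

and both $J(X^*)$ and $J(Y^{(k)})$ are at most $\tau\|B_m\|$.

The support of $W$ is connected, so the implicit function theorem applies to the scaling factors once one of them is fixed. To first order in $\tau$, scaling adds the unique matrix of the form $(w_{ij}(\alpha_i-\beta_j))$ that corrects the line sums. Thus

$$X-Y^{(k)}=-\tau(1-\mu_m)^k\mu_m\,\frac{(1-\kappa)B_1+\kappa B_m}{(1-\kappa)\mu_1+\kappa\mu_m}+o(\tau).$$

Let $\tau\to0$ and then $\kappa\to0$. Since $k\mu_m\le1/3$, we obtain

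$$\rho_{n,k}\ge(1-\mu_m)^k\sqrt{\mu_m/\mu_1}-1\ge cm^{3/2}-1.$$

Combining this with $\rho_{n,k}\ge1$ completes the proof. $\Box$

**Lemma 3.** *For every admissible $X$ and every $t\ge0$,*

$$\|Y^{(t+1)}-X\|^2\le\|\hat Y^{(t)}-X\|^2=\|Y^{(t)}-X\|^2-d_t^2,\tag{7}$$

$$\|Y^{(t+1)}-Y^{(t)}\|^2\le d_t^2-d_{t+1}^2.\tag{8}$$

*Consequently,*

$$\sum_td_t^2\le J(X^*)^2,\qquad d_t\le\frac{J(X^*)}{\sqrt{t+1}},\qquad J(Y^{(t)}),\,J(\hat Y^{(t)})\le2J(X^*).\tag{9}$$

*The rounds converge to an admissible matrix $Y^{(\infty)}$, and $\|Y^{(\infty)}-Y^{(t)}\|\le2\rho_nd_t$.*

**Proof.** These are standard arguments for alternating projections [4]. Projection onto $\mathcal K$ is non-expansive, and the equality in (7) is Pythagoras' theorem. Since $Y^{(t)}\in\mathcal K$, the projection inequality gives

$$\|Y^{(t+1)}-Y^{(t)}\|^2+\|Y^{(t+1)}-\hat Y^{(t)}\|^2\le d_t^2.$$

The second term is at least $d_{t+1}^2$. This proves (8) and shows that $d_t$ does not increase. Now (9) follows from (7) with $X=X^*$.

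Finally, apply (7) with the admissible matrix nearest to $Y^{(t)}$. By Lemma 1, all later iterates lie within $2\rho_nd_t$ of $Y^{(t)}$. Since $d_t\to0$, they converge to a point of $\mathcal M\cap\mathcal K$. $\Box$

**Remark 2.** Order $n^3$ rounds are thus necessary and sufficient to guarantee a bounded ratio. A fixed number of rounds leaves the order $n^{3/2}$ unchanged.

It remains to find out what an unlimited number of rounds achieves. Let $\sigma_n$ be the supremum of $J(Y^{(\infty)})/J(X^*)$ over all $n\times n$ problems (1).

**Theorem 4.** *For all sufficiently large $n$,*

$$2-C\Big(\frac{\log\log n}{\log n}\Big)^{2/3}\le\sigma_n\le2-\frac c{\log n}.$$

*In particular, 2 is the best guarantee that holds in all dimensions.*

**Proof of the upper bound.** Normalize $J(X^*)=1$ and put $\Sigma=\sum_td_t^2$. By (7),

$$J(Y^{(\infty)})\le1+\sqrt{1-\Sigma}\le2-\Sigma/2.\tag{10}$$

By (8) and Cauchy's inequality, $\|Y^{(2t)}-Y^{(t)}\|\le\sqrt t\,d_t$. Put $Q=\lceil2\log_2\rho_n\rceil=O(\log n)$. Use this estimate for $t=1,2,4,\ldots,2^{Q-1}$, and the last statement of Lemma 3 for $t=2^Q$. We get

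$$1\le J(Y^{(\infty)})\le d_0+2\sum_{j=0}^Q2^{j/2}d_{2^j}.$$

Monotonicity of $d_t$ gives $d_0^2+\sum_j2^jd_{2^j}^2\le2\Sigma$. Hence $1\le8(Q+2)\Sigma$, and (10) gives the claim. $\Box$

## 4. An example with a doubled correction

We now prove the lower bound in Theorem 4. The idea is to send mass across a long sequence of cuts by overlapping jumps. In the optimal correction, the multiplier of each cut helps its neighbours on both sides. We make the rounds satisfy the cuts one after another, so that each cut is satisfied with help from one side only. The multipliers become twice too large, and clipping never reduces them.

**Construction.** Let $N$ be the largest integer with $2\cdot4^{3N}\le n$, and put

$$g=4^{3N},\qquad D=\lceil2\log_2N\rceil,\qquad L=\lceil N^{2/3}D^{1/3}\rceil,\qquad\eta=(D/N)^{2/3}.$$

Then $2g\le n<128g$ and $N\asymp\log n$. Both $D/L$ and $(L/N)^2$ are $O(\eta)$.

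Choose disjoint sets of rows $\mathcal I_0,\ldots,\mathcal I_N$ and disjoint sets of columns $\mathcal J_0,\ldots,\mathcal J_N$ with

$$|\mathcal I_j|=|\mathcal J_j|=n_j=4^{2N+j}.$$

This is possible because $n_0+\dots+n_k<2n_k\le2g$. The matrix $A$ has three kinds of blocks.

- *Main block $j$*, for $0\le j\le N$, is the whole of $\mathcal I_j\times\mathcal J_j$. Its entries equal $3\sqrt{gN}$.
- *Valve $j$*, for $0\le j<N$, is the whole of $\mathcal I_j\times\mathcal J_{j+1}$. Its entries are equal and sum to $g$.
- *Jump $j$*, for $0\le j\le N-L$, consists of $g$ cells of $\mathcal I_{j+L}\times\mathcal J_j$, equally many in each row and equally many in each column. Its entries equal $3\sqrt{gN}$.

The cells of a jump can be chosen cyclically, since both group sizes divide $g$ and $g\le n_jn_{j+L}$. Match the unused rows to the unused columns by entries equal to 1. All other entries are zero.

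Fix a non-zero $C^2$ function $h:\mathbb R\to[0,1]$ that vanishes outside $[1/3,2/3]$. Write $h_x=h(x/N)$ for real $x$, and put $H=\sum_{j\in\mathbb Z}h_j^2$, so that $cN\le H\le N$. Let $W$ be obtained from $A$ by adding $h_j$ to every entry of jump $j$, for all $j$. Prescribe the line sums of $W$. Then $W$ is admissible, and

$$J(X^*)\le\sqrt{gH}\le\sqrt{gN}.\tag{11}$$

**Step 1: the jumps record the clipping.** By (9) and (11), no entry of a main block or a jump is ever clipped. Let $\lambda_j(t)$ be the total amount added by clipping during the first $t$ rounds, averaged over the cells of valve $j$. It is non-negative and does not decrease with $t$.

By (2), every entry of $\hat Y^{(t)}-Y^{(t)}$ is a column term minus a row term. Choose the free additive constant so that the two families of terms have opposite means. Then the squares of all $2n$ terms sum to at most $d_t^2/n$.

Add up these terms over the first $t$ rounds. Let $\psi_j(t)$ be the resulting mean over the columns $\mathcal J_j$, and $\varphi_j(t)$ the mean over the rows $\mathcal I_j$. By Cauchy's inequality, (9) and (11),

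$$|\psi_j(t)|\le\sum_{s<t}\frac{d_s}{\sqrt{nn_j}}\le\sqrt{tN/n_j}.\tag{12}$$

The means of $Y^{(t)}-A$ over main block $j$, valve $j$ and jump $j$ are, respectively,

$$\psi_j-\varphi_j,\qquad\psi_{j+1}-\varphi_j+\lambda_j,\qquad z_j\equiv\psi_j-\varphi_{j+L}.$$

Each main block and each valve has at least $4^Ng$ cells. By (9), the first two means are therefore at most $\delta=2^{1-N}\sqrt N$ in absolute value. Consequently, at all times,

$$|\psi_j-\psi_{j+1}-\lambda_j|\le2\delta,\qquad\Big|z_j-\sum_{l=j}^{j+L-1}\lambda_l\Big|\le3L\delta.\tag{13}$$

**Step 2: the cuts are satisfied in order.** Let $L\le k\le N-L$. In the matrix $Y^{(t)}-W$, add the columns of $\mathcal J_0,\ldots,\mathcal J_k$ and subtract the rows of $\mathcal I_0,\ldots,\mathcal I_k$. Denote the resulting number by $E$. Only valve $k$ and jumps $k-L+1,\ldots,k$ contribute to it. The valve has total $g$ in $W$ and is non-negative in $Y^{(t)}$, so

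$$E\le g\sum_{j=k-L+1}^k(z_j(t)-h_j)+g.$$

The matrix $Y^{(t)}-W$ has the same line sums as $Y^{(t)}-\hat Y^{(t)}$. Therefore

$$|E|\le2\sqrt{2n_kn}\;d_t\le32g\sqrt{Nn_k/t}.$$

At time $t_k=2^{10}Nn_k$ we have $|E|\le g$, and hence

$$\sum_{j=k-L+1}^kz_j(t_k)\ge\sum_{j=k-L+1}^kh_j-2.\tag{14}$$

At that time the valves with numbers at least $k+D$ have hardly been clipped. Indeed, (12) and (13) give

$$\sum_{l\ge k+D}\lambda_l(t_k)\le\psi_{k+D}(t_k)-\psi_N(t_k)+2N\delta\le64N2^{-D}+2N\delta=O(1/N).$$

Substitute (13) into (14). The coefficient of $\lambda_l$ is $(L-|k-l|)_+$, so the terms with $l\ge k+D$ contribute $O(L/N)=o(1)$. The other terms cannot decrease later. Thus, for large $N$, every $t\ge t_N$ and all $L\le k\le N-L$,

$$\sum_{l<k+D}(L-|k-l|)_+\,\lambda_l(t)\ge\sum_{j=k-L+1}^kh_j-3.\tag{15}$$

**Step 3: summation over the cuts.** The full triangular kernel $(L-|x|)_+$ sums to $L^2$ over the integers. The part retained in (15) sums only to

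$$M=\sum_{x>-D}(L-|x|)_+=\tfrac12L^2(1+O(\eta)).$$

We use two properties of $h$. By Taylor's formula, a weighted mean of the values $h_x$ over an interval of length at most $2L$ differs by $O(\eta)$ from the value at the barycentre. By comparison with the integral, $\sum_jh_{j+x}^2=H+O(1)$ uniformly in real $x$.

Put $a=(L-1)/2$. The right side of (15) equals $L(h_{k-a}+O(\eta))$. Multiply (15) by $h_{k-a}$ and sum over $k$. For large $N$, only $2L\le k\le N-2L$ contribute, and so only $L\le l\le N-L$ occur. The right side becomes $LH(1+O(\eta))$.

On the left side the coefficient of $\lambda_l$ is

$$\sum_{x>-D}(L-|x|)_+\,h_{l+x-a}=M\,(h_{l+a'}+O(\eta)),$$

where $a'$ does not depend on $l$ and $|a'|\le L$. Put $f_j=h_{j+a+a'}+C\eta$ for $0\le j\le N-L$. If $C$ is large enough, this coefficient is at most $(M/L)\sum_{j=l-L+1}^lf_j$. Since all $\lambda_l$ and $f_j$ are non-negative, (13) yields

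$$\sum_jf_jz_j(t)\ge\frac{L^2}{M}H(1-O(\eta))-O(NL\delta)=2H(1-O(\eta)).$$

Also $\sum_jf_j^2=H(1+O(\eta))$. By Cauchy's inequality and (11),

$$J(Y^{(t)})\ge\Big(g\sum_jz_j(t)^2\Big)^{1/2}\ge(2-O(\eta))\sqrt{gH}\ge(2-O(\eta))J(X^*).$$

Letting $t\to\infty$ completes the proof of Theorem 4. $\Box$

**Corollary 1.** *For these problems, $\|Y^{(\infty)}-X^*\|=(1-o(1))\|A-X^*\|$.*

**Proof.** The upper estimate is (7). The lower one follows from $\|Y^{(\infty)}-X^*\|\ge J(Y^{(\infty)})-J(X^*)$. $\Box$

**Remark 3.** The example depends on the monotonicity of $\lambda_j(t)$. Dykstra's algorithm [5] stores the clipped amounts and can take them back, and it converges to $X^*$. Theorem 4 shows that omitting this memory costs, in the worst case over all dimensions, a factor 2 in distance and 4 in the quadratic objective.

## 5. Conclusions

Recent work on scaling, such as [6, 7], describes its speed in detail, but does not concern the Euclidean quality of the limit. The rounding procedure of [8] has a dimension-free guarantee in the $\ell_1$ norm, but does not preserve zeros.

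The closest precedent for Theorem 1 is the theory of scaled projections. For infinitesimal errors, scaling is a weighted least-squares correction. Stewart [9] and Todd [10] showed that such corrections are bounded uniformly in the weights, and polynomial bounds for network matrices appear in [11]. Thus the existence of a polynomial bound is to be expected, and the cycle cancellation in Lemma 1 is standard. Theorems 1–3 add the exact leading constant, the sharp dependence on $\epsilon_p$, and the sharp dependence on the number of rounds.

Zass and Shashua [12] applied the rounds (3), without prescribed zeros, to doubly stochastic approximation. Rontsis and Goulart [13] pointed out that the limit need not be optimal. Bauschke, Singh and Wang [14] compared projection methods for prescribed line sums numerically. The upper bound 2 is an immediate consequence of the classical inequality (7), and our dyadic refinement of it is related to the path-length estimates of [15]. The main new statement is that transportation constraints with prescribed zeros suffice to approach this bound. We know of no earlier example of this kind.

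Our examples have widely differing entries, and those of Section 4 are very large, so they do not conflict with the experiments of [1]. Two questions remain open. One is the exact order of $2-\sigma_n$. The other is the worst ratio of the limit $Y^{(\infty)}$ when no zeros are prescribed.

## 6. Appendix

We prove the asymptotic formula for $\rho_n$. In this section $N=2n$.

**Upper bound.** Let $Z\ne0$ be acyclic. Number the vertices $1,\ldots,N$ so that all flow goes forward. Then $S_k=r_1+\dots+r_k\ge0$ is the total flow across the cut after vertex $k$, and $S_0=S_N=0$. Normalize so that $\max_kS_k=S_m=1$.

Let $T=\{k:e_k\ne e_{k+1}\}$. Every edge joins a row to a column, so it crosses a cut from $T$. Hence

$$\|Z\|^2\le\sum_{k\in T}S_k^2.\tag{16}$$

Fix $0<\omega<2/\gamma$ and put $w=\omega/N$. Let $\zeta$ attain the minimum in (4), and choose $\theta\in(0,\pi/2]$ with $|\zeta|=wb(\theta)$. Put

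$$\mu(x)=w\min\{\sqrt{1-x^2},\sin\theta\}.$$

Define $\mu_k=\mu(\max_{l\le k}S_l)$ for $0\le k\le m$, and $\mu_k=\mu(\max_{l\ge k}S_l)$ for $m\le k\le N$. In particular $\mu_m=0$. Let $y_k=\mu_{k-1}$ for $1\le k\le m$, and $y_k=-\mu_k$ for $k>m$. The sequence $y_k$ does not increase, and $|y_k|\le w\sin\theta$.

Summation by parts gives

$$\sum_ky_kr_k=\sum_{k=1}^m(\mu_{k-1}-\mu_k)S_k+\sum_{k=m}^{N-1}(\mu_{k+1}-\mu_k)S_k.$$

A term is non-zero only where $S_k$ equals the corresponding running maximum. Each sum is therefore an upper Stieltjes sum for $\int_0^1x\,d(-\mu)=\int_0^1\mu\,dx$. It follows that

$$2\sum_ky_kr_k\ge4\int_0^1\mu\,dx=w(2\theta+\sin2\theta).\tag{17}$$

By monotonicity of $y_k$, the sum $\sum_ky_ke_k$ differs from $\sum_{k<N}y_k(e_k+e_{k+1})/2$ by at most $2w\sin\theta$. Using also (16), we obtain

$$2\Big|\zeta\sum_ky_ke_k\Big|\le(N+1-|T|)\,w^2\cos^2\theta,$$

$$\sum_ky_k^2=\sum_{k=0}^N\mu_k^2\le w^2\big(|T|-\|Z\|^2\big)+(N+1-|T|)\,w^2\sin^2\theta.$$

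Insert $(r_k-\zeta e_k)^2\ge2y_k(r_k-\zeta e_k)-y_k^2$ into (4), and apply (17) and these two estimates:

$$n\|\Pi Z\|^2\ge w^2\|Z\|^2+w\Big[2\theta+\sin2\theta-\omega\big(1-b(\theta)^2\big)-\frac\omega N\Big].$$

By (5), the function $2\theta+\sin2\theta-\omega(1-b(\theta)^2)$ is positive on $(0,\pi/2]$. It tends to infinity at 0, so it has a positive minimum. For large $n$ the bracket is therefore positive for every $Z$. This gives $\rho_n\le(2/\omega)n^{3/2}$, and we let $\omega\to2/\gamma$.

**Lower bound.** Now put $\omega=2/\gamma$, let $\theta$ attain (5), and write $b=b(\theta)$. The maximum is interior, since the value at $\pi/4$ exceeds the value at $\pi/2$. Its value and the vanishing of the derivative give

$$\omega(1-b^2)=2\theta+\sin2\theta,\qquad\omega b(b+\sin\theta)=\sin2\theta.$$

Together with $2b+\sin\theta=1/\sin\theta$, these imply

$$u\equiv\frac12-\frac\theta\omega=\frac b{2\sin\theta},\qquad\omega u(b+\sin\theta)=\cos\theta.$$

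Order the vertices as follows: $\lfloor uN\rfloor$ rows, then an alternating path that begins with a column and ends with a row, then $\lfloor uN\rfloor$ columns. Join the initial rows to the first vertex of the path, and the final columns to its last vertex. This is a spanning tree.

Let $y(t)$ equal $\sin\theta$ on $[0,u]$, $\sin(\omega(\frac12-t))$ on $[u,1-u]$, and $-\sin\theta$ on $[1-u,1]$. Put

$$r_k=\frac\omega N\Big(y\Big(\frac{k-1/2}N\Big)+be_k\Big).$$

These numbers sum to zero by symmetry. The tree therefore carries a unique flow $Z$ with these net outflows, and $Z$ is acyclic. The path edge after vertex $k$ carries

$$r_1+\dots+r_k=\cos\big(\omega(k/N-\tfrac12)\big)+O(1/N).$$

With $I=(\theta+\sin\theta\cos\theta)/\omega$, this gives $\|Z\|^2\ge N(I+o(1))$. On the other hand,

$$\int_0^1y^2\,dt+b^2=b(b+\sin\theta)+\frac{\theta-\sin\theta\cos\theta}\omega=I.$$

Taking $\zeta=\omega b/N$ in (4), we get $n\|\Pi Z\|^2\le\omega^2(I+o(1))/N$. Hence $\rho_n\ge(2/\omega-o(1))n^{3/2}=(\gamma-o(1))n^{3/2}$. $\Box$
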